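\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coroll}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{On the limits of acceleration in projected sampling Kaczmarz-Motzkin methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the projected sampling Kaczmarz-Motzkin (PSKM) method of Zhang, Bao, Li and Wang, and its accelerated variant (APSKM), without a rank condition on the Jacobian. We assume that the equations satisfy the componentwise tangential cone condition with constant below $1/2$, that the convex constraints are semialgebraic, and that the solution is unique. Let $p_1$ be the sharp exponent of the error bound formed from the single constraints, and $p_2\le p_1$ the one formed from their pairwise intersections. We first show that, if $p_2>1$, no method that takes a bounded number of strongly Fej\'er steps per iteration, each for the equations or for two constraints, has worst-case mean squared error of smaller order than $k^{-1/(p_2-1)}$. Then we find the exact rate of the PSKM method for every sample size. It is linear if $p_1=1$. Otherwise it is $k^{-1/(p_1-1)}$, from every starting point in a sector at the solution. For convex quadratic constraints, the APSKM method with switching threshold zero obeys the same law with $p_2$ in place of $p_1$, and $p_2\ge p_1/2$. Examples attain both $p_2=p_1/2$ and $p_2=p_1$.
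\end{abstract}

\section{Introduction}
Consider the constrained system
\begin{equation}\label{prob}
f(x)=0,\qquad x\in C_1\cap\dots\cap C_{k_c},
\end{equation}
where $f=(f_1,\dots,f_m)$ is a nonlinear map and the sets $C_i\subseteq\R^n$ are closed and convex.

For unconstrained systems, Wang et al.\ \cite{WLBG} analyzed randomized nonlinear Kaczmarz methods. Zhang, Bao, Li and Wang \cite{ZBLW} combined these with the sampling rule of De Loera, Haddock and Needell \cite{DHN}. Refined convergence factors for this rule appear in \cite{HM,ZLT}. For problem \eqref{prob}, two methods were proposed in \cite{ZBLW}. The PSKM method follows each Kaczmarz step by a projection onto one random constraint. The APSKM method draws two constraints and extrapolates, by a formula that is taken from Qin and Etesami \cite{QE} and goes back to Gubin, Polyak and Raik \cite{GPR}. Theorems 3 and 6 of \cite{ZBLW} give both methods the same linear rate when $f'$ has full column rank. In that case the equations determine the solution without the constraints. Theorems 5 and 8 of \cite{ZBLW} drop the rank condition and give no rate. This leaves open what the rates are when the constraints are needed, and how much the extrapolation can gain.

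Under a H\"older error bound with exponent $1/p$, the squared error of cyclic projections is $O(k^{-1/(p-1)})$. This is due to Borwein, Li and Yao \cite{BLY}; see \cite{LL} for more general error bounds. Converse results are known for linear convergence \cite{HLS}, and Ochiai, Sekiguchi and Waki \cite{OSW} found exact sublinear rates of alternating projections for certain pairs of sets. The closest work on extrapolation is that of Arefidamghani et al.\ \cite{ABBIS}. Their circumcentered-reflection step coincides with the extrapolation when the first set is affine. They proved linear convergence for a hyperplane tangent to the epigraph of a function with nonsingular Hessian. Superlinear rates of a related two-set method require the sets to overlap \cite{BBIS,BC}. Lower bounds for such adaptive steps can be fragile. For example, the worst-case orbits that He et al.\ \cite{He} construct for the related Polyak step are unstable.

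In this paper we treat equations that satisfy the tangential cone condition, any number of semialgebraic convex constraints, and a unique solution. We first prove a lower bound for a class of methods that use two constraints at a time. Then we prove a converse to the estimates of the type in \cite{BLY}. Under a progress condition, the sharp error bound exponent gives the exact rate along whole trajectories, with high probability and from a sector of starting points. To our knowledge this converse is new even for cyclic projections. It determines the rate of the PSKM method. For convex quadratic constraints it also determines the rate of the APSKM method with threshold zero. On each such problem the extrapolation is optimal in order among pairwise methods, yet it can at most halve the exponent $p$.

Section \ref{s2} contains the general bounds, and Section \ref{s3} applies them to the two methods. Section \ref{s4} gives examples and Section \ref{s5} concludes. Two lemmas are proved in the Appendix.

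We write $\|\cdot\|$ for the Euclidean norm, $P_D$ for the projection onto $D$, and $t_+=\max\{t,0\}$. The symbols $E_k$ and $\Pr_k$ denote expectation and probability given the history up to $x_k$. The relation $X\lesssim Y$ means $X\le cY$, where $c$ may depend on the problem and the method, but not on $k$ or on the points involved. A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

\section{Pairwise methods}\label{s2}
In this section we define a class that contains the PSKM and APSKM methods, and we prove two lower bounds for it.

\subsection{The class of methods}
\begin{assumption}\label{A1}
Let $B$ be the closed ball of radius $\rho$ about a solution $x^*$ of \eqref{prob}.
\begin{itemize}
\item[(i)] The map $f$ is continuously differentiable on $B$, and no $\nabla f_l$ vanishes there. There is $\eta\in[0,\frac12)$ such that, for all $l$ and all $x,x'\in B$,
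\begin{equation}\label{tcc}
|f_l(x)-f_l(x')-\langle\nabla f_l(x),x-x'\rangle|\le\eta\,|f_l(x)-f_l(x')|.
\end{equation}
\item[(ii)] The sets $C_i$ are closed, convex and semialgebraic.
\item[(iii)] The point $x^*$ is the only solution of \eqref{prob} in $B$.
\end{itemize}
\end{assumption}
Assumption \ref{A1} is in force from now on. We translate so that $x^*=0$, take $x_0\in B$, and put $N=\ker f'(0)$. The single and pairwise residuals are
\[
R_1(x)=\max\Big\{\dist(x,N),\ \max_i\dist(x,C_i)\Big\},\qquad
R_2(x)=\max\Big\{\dist(x,N),\ \max_{i,j}\dist(x,C_i\cap C_j)\Big\}.
\]

\begin{definition}
Let $D$ be a closed convex set containing $0$, and let $\nu>0$. A move from $y\in B$ to $y'$ is a \emph{strongly Fej\'er step}, or \emph{$\nu$-step}, for $D$ if
\[
\|y'-v\|^2\le\|y-v\|^2-\nu\|y'-y\|^2\qquad\text{for all }v\in D\cap B.
\]
A method is \emph{pairwise} if, for fixed $M$ and $\nu$, each iteration consists of at most $M$ such steps, each for $N$ or for a set $C_i\cap C_j$. It is a \emph{single-set} method if only $N$ and the sets $C_i$ occur. The steps may depend on the whole history. We write $\ell_k$ for the sum of the step lengths between $x_k$ and $x_{k+1}$.
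\end{definition}
The choice $v=0$ shows that these methods stay in $B$. The projection onto $D$ is a $1$-step, and its relaxation by $\omega\in(0,2)$ is a $(2/\omega-1)$-step. Thus the class allows exact projection onto a greedily chosen $C_i\cap C_j$.

\subsection{Convergence analysis of pairwise methods}
We begin with three lemmas. The descent estimate in the first is that of \cite{WLBG} and \cite[Lemma 2]{ZBLW}.

\begin{lem}\label{Leq}
The zero set of $f$ in $B$ is $N\cap B$, and $\dist(x,N)\lesssim\|f(x)\|_\infty$ on $B$. For each $l$, the move from $x\in B$ to
\begin{equation}\label{kacz}
u=x-\frac{f_l(x)}{\|\nabla f_l(x)\|^2}\nabla f_l(x)
\end{equation}
is a $(1-2\eta)$-step for $N$.
\end{lem}
\begin{proof}
Condition \eqref{tcc} with base point $0$ gives
\[
(1-\eta)|f_l(x)|\le|\langle\nabla f_l(0),x\rangle|\le(1+\eta)|f_l(x)|,
\]
which proves the first sentence. For $v\in N\cap B$, condition \eqref{tcc} gives $f_l(x)\langle\nabla f_l(x),x-v\rangle\ge(1-\eta)f_l(x)^2$. Expanding $\|u-v\|^2$ proves the second.
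\end{proof}

We use the following facts from real algebraic geometry \cite{BCR,DM}.
\begin{itemize}
\item Distance functions, finite maxima and partial minima formed from semialgebraic data are semialgebraic.
\item A positive semialgebraic function on $(0,\rho]$ equals $ct^p(1+o(1))$ as $t\downarrow0$, for some $c>0$ and some rational $p$.
\item (Curve selection.) If $z$ lies in the closure of a semialgebraic set $\Sigma$, then there is a continuous curve $\gamma$ on $[0,1]$ with $\gamma(0)=z$ and $\gamma((0,1])\subseteq\Sigma$.
\end{itemize}
Let $T(D)$ be the tangent cone of $D$ at $0$, that is, the closure of $\bigcup_{t>0}D/t$. Put
\[
K_1=N\cap\bigcap_iT(C_i),\qquad K_2=N\cap\bigcap_{i,j}T(C_i\cap C_j).
\]

\begin{lem}\label{Lexp}
There are rational numbers $p_1\ge p_2\ge1$ such that, for $d=1,2$,
\begin{equation}\label{exp}
t^{p_d}\lesssim\min_{\|x\|=t}R_d(x)\lesssim t^{p_d},\qquad0<t\le\rho.
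\end{equation}
Moreover, $p_d=1$ if and only if $K_d=\{0\}$.
\end{lem}
\begin{proof}
The minimum is a continuous semialgebraic function of $t$. It is positive by Lemma \ref{Leq} and the uniqueness of the solution. This gives \eqref{exp}, and $R_1(x)\le R_2(x)\le\|x\|$ gives $p_1\ge p_2\ge1$.

Let $D$ range over the sets in the definition of $R_d$. Since $D\subseteq T(D)$, we have $R_d(x)\ge\max_D\dist(x,T(D))$. The right side is continuous and positively homogeneous. If $K_d=\{0\}$, it is positive on the unit sphere, so $p_d=1$. If $0\ne v\in K_d$, then $\dist(tv,D)/t=\dist(v,D/t)\to0$ as $t\downarrow0$ for each $D$, so $p_d>1$.
\end{proof}

As in the usual analysis of subgradient methods, we now compare the iterates with points that need not be solutions.

\begin{lem}\label{Lcomp}
A pairwise method satisfies, with $R=R_2$ and some constants $a,b>0$,
\begin{equation}\label{comp}
\|x_{k+1}-v\|^2\le\|x_k-v\|^2-a\ell_k^2+bR(v)^2\qquad\text{for all }v\in B.
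\end{equation}
A single-set method satisfies \eqref{comp} with $R=R_1$.
\end{lem}
\begin{proof}
Consider a $\nu$-step from $y$ to $y'$ for $D$, of length $s$. The function $v\mapsto\|y'-v\|^2-\|y-v\|^2$ is affine, with gradient of norm $2s$. Its value at $P_Dv\in D\cap B$ is at most $-\nu s^2$. Hence its value at $v$ is at most
\[
-\nu s^2+2s\dist(v,D)\le-\tfrac\nu2s^2+\tfrac2\nu\dist(v,D)^2.
\]
Summing over one iteration gives \eqref{comp} with $a=\nu/(2M)$ and $b=2M/\nu$.
\end{proof}

\subsubsection{Convergence analysis I: the worst starting point}
\begin{thm}\label{Tbar}
Let Assumption \ref{A1} hold with $p_2>1$. For every pairwise method there is $c>0$ with the following property. For each $k\ge1$ there is $x_0\in B$ from which every run satisfies
\[
\|x_k-x^*\|^2\ge c\,k^{-1/(p_2-1)}.
\]
\end{thm}
\begin{proof}
Put $t=c'k^{-1/(2p_2-2)}$ with a small constant $c'\le\rho$. Let $x_0$ minimize $R_2$ on the sphere of radius $t$. By \eqref{exp} and \eqref{comp} with $v=x_0$,
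\[
\|x_k-x_0\|^2\le kbR_2(x_0)^2\lesssim(c')^{2p_2-2}t^2.
\]
If $c'$ is small enough, then $\|x_k-x_0\|\le t/2$, and so $\|x_k\|\ge t/2$.
\end{proof}

\subsubsection{Convergence analysis II: a fixed starting point}
The starting point in Theorem \ref{Tbar} depends on $k$, so that theorem does not exclude eventual linear convergence of every single run. We now prove a stronger statement.

\begin{definition}\label{Dexp}
A method has \emph{exponent $1$} if there is $\theta<1$ such that $E\|x_k\|^2\le\theta^k\|x_0\|^2$ for all $x_0\in B$. It has \emph{exponent $p>1$} if the following two statements hold.
\begin{itemize}
\item[(U)] $E\|x_k\|^2\lesssim k^{-1/(p-1)}$ for all $x_0\in B$ and $k\ge1$.
\item[(L)] There are a unit vector $e$ and constants $r_*,c_1,c_2>0$, with $c_2r_*^2\le\frac12$, such that for every $x_0$ in the sector
\[
0<\|x_0\|\le r_*,\qquad\big\|x_0/\|x_0\|-e\big\|\le\tfrac1{16},
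\]
with probability at least $1-c_2\|x_0\|^2$ we have
\[
\|x_k\|\ge\min\big\{\tfrac25\|x_0\|,\ c_1k^{-1/(2p-2)}\big\}\qquad\text{for all }k\ge1.
\]
\end{itemize}
\end{definition}
For $p>1$, the mean squared error then has exact order $k^{-1/(p-1)}$ from each point of the sector.

\begin{thm}\label{Tmain}
Let Assumption \ref{A1} hold, and let $(R,p)$ be $(R_1,p_1)$ or $(R_2,p_2)$. Suppose that a method satisfies \eqref{comp} and, for some $\kappa>0$ and $q\in(0,1]$, the progress condition
\begin{equation}\label{prog}
\Pr\nolimits_k\big(\ell_k\ge\kappa R(x_k)\big)\ge q\qquad\text{for all }k.
\end{equation}
Then the method has exponent $p$.
\end{thm}

The difficulty is that the terms $bR(v)^2$ in \eqref{comp} accumulate. While the error is halved, they could turn the iterate through a fixed angle, away from the region where $R$ is small. The next lemma supplies a restoring force that dominates them, whatever the ratio $b/a$. For $A>0$ define
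\[
\Gamma_A=\{v\in B\setminus\{0\}:R(v)\le A\|v\|^p\},\qquad
\Phi_A(x)=\inf_{v\in\Gamma_A}\frac{\|x-v\|^2}{\|v\|^2}.
\]

\begin{lem}\label{Lgeo}
There are $A>0$ and a unit vector $e$ with the following property. For every $L>0$ there is $r_*\in(0,\rho]$ such that $\Phi_A(x)\le\frac1{64}$ whenever $0<\|x\|\le r_*$ and either $x\in\Gamma_{LA}$ or $\|x/\|x\|-e\|\le\frac1{16}$.
\end{lem}
\begin{proof}
Let $\Omega_A$ be the set of limits of $v/\|v\|$ along sequences in $\Gamma_A$ that tend to $0$. These sets increase with $A$, and their union $\Omega$ is nonempty by \eqref{exp}. Since $\Omega$ lies in the unit sphere, it has a finite subset $F$ such that every point of $\Omega$ is within $\frac1{16}$ of $F$. Choose $A$ with $F\subseteq\Omega_A$, and choose any $e\in F$.

For $e'\in F$, the point $(0,e')$ lies in the closure of the semialgebraic set
\[
\{(t,\omega):t>0,\ \|\omega\|=1,\ t\omega\in\Gamma_A\}.
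\]
By curve selection and the intermediate value theorem, for every sufficiently small $t>0$ there is $v\in\Gamma_A$ with $\|v\|=t$ and $\|v/t-e'\|\le\frac1{32}$.

By compactness, the direction of every sufficiently small $x\in\Gamma_{LA}$ is within $\frac1{32}$ of $\Omega_{LA}\subseteq\Omega$. So in both cases of the lemma, $x/\|x\|$ is within $\frac3{32}$ of some $e'\in F$. Taking $t=\|x\|$ above gives $v\in\Gamma_A$ with $\|x-v\|\le\|v\|/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmain}]
Write $r_k=\|x_k\|$.

\emph{Step 1: the upper bound.} Inequality \eqref{comp} with $v=0$ shows that $r_k$ is nonincreasing. With \eqref{prog} and \eqref{exp}, it gives, for some $c>0$,
\begin{equation}\label{desc}
E_kr_{k+1}^2\le r_k^2-cr_k^{2p},\qquad\text{and hence}\qquad\sum_{k\ge0}Er_k^{2p}\le r_0^2/c.
\end{equation}
This settles the case $p=1$. Let $p>1$ and $\mu_k=Er_k^2$. Jensen's inequality gives $\mu_{k+1}\le\mu_k-c\mu_k^p$. As long as $\mu_{k+1}>0$, the convexity of $t^{1-p}$ then gives $\mu_{k+1}^{1-p}\ge\mu_k^{1-p}+c(p-1)$. This proves (U).

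\emph{Step 2: the iterates stay near $\Gamma_A$.} Define $L>0$ by
\[
\tfrac9{16}a\kappa^2L^2=\tfrac2q\,b\,(\tfrac43)^{2p-2}.
\]
Take $A$, $e$ and $r_*$ from Lemma \ref{Lgeo}, and let $x_0$ lie in the sector of (L). Put
\[
\Phi_k=\Phi_A(x_k),\qquad h_k=bA^2(\tfrac43r_k)^{2p-2},\qquad\sigma=\inf\{k:\Phi_k>\tfrac1{16}\}.
\]
Then $\Phi_0\le\frac1{64}$. Let $k<\sigma$. Since $\Phi_A(0)=1$, we have $x_k\ne0$. A minimizing sequence for $\Phi_k$ stays away from $0$, so the infimum is attained at some $v\in\Gamma_A$. From $\|x_k-v\|\le\|v\|/4$ we get
\begin{equation}\label{size}
\tfrac45r_k\le\|v\|\le\tfrac43r_k,\qquad bR(v)^2\le h_k\|v\|^2.
\end{equation}
Dividing \eqref{comp} by $\|v\|^2$ yields
\begin{equation}\label{phi}
\Phi_{k+1}\le\Phi_k+h_k-\tfrac9{16}a\,\ell_k^2/r_k^2.
\end{equation}

Let $G_k$ be the event in \eqref{prog}, and put $\xi_k=h_k(1-\frac2q\mathbf 1_{G_k})$. Then $E_k\xi_k\le-h_k$ and $|\xi_k|\le2h_k/q$. If $\Phi_k>\frac1{64}$, Lemma \ref{Lgeo} gives $R(x_k)>LAr_k^p$. By \eqref{phi} and the choice of $L$,
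\begin{equation}\label{drift}
\Phi_{k+1}\le\Phi_k+\xi_k\qquad\text{if }k<\sigma\text{ and }\Phi_k>\tfrac1{64}.
\end{equation}

Fix an integer $J\ge p/(p-1)$, so that $J\ge2$. Put
\[
w_k=\Phi_k-\tfrac1{64},\qquad W_k=(w_k)_+^J,\qquad\Lambda=2^{J+2}/q^2.
\]
For $k<\sigma$ there are two cases. If $w_k\le\Lambda h_k$, then \eqref{phi} gives
\[
W_{k+1}\le(\Lambda+1)^Jh_k^J\lesssim r_k^{2p},
\]
because $(2p-2)J\ge2p$. If $w_k>\Lambda h_k$, then $|\xi_k|\le w_k$. Using \eqref{drift} and the inequality $(1+t)^J\le1+Jt+2^Jt^2$ for $|t|\le1$, we get
\[
E_kW_{k+1}\le w_k^J-Jw_k^{J-1}h_k+\Lambda w_k^{J-2}h_k^2\le W_k.
\]
In both cases $E_kW_{k+1}\le W_k+c'r_k^{2p}$ for a constant $c'$. Since $W_0=0$, summation and \eqref{desc} give $EW_{\min\{k,\sigma\}}\le c'r_0^2/c$ for all $k$. On the event $\{\sigma\le k\}$ we have $W_\sigma\ge(3/64)^J$. Therefore
\[
\Pr(\sigma<\infty)\le c_2r_0^2,
\]
with $c_2$ independent of $r_*$. We decrease $r_*$ so that $c_2r_*^2\le\frac12$ and $h_k\le\frac3{16}$ for all $k$.

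\emph{Step 3: the lower bound on the event $\{\sigma=\infty\}$.} Fix $k$, and take $v$ as in \eqref{size}. Applying \eqref{comp} repeatedly with this $v$ gives
\[
\|x_{k+s}-v\|^2\le(\tfrac1{16}+sh_k)\|v\|^2,\qquad s=0,1,2,\dots
\]
Hence
\begin{equation}\label{stay}
r_{k+s}\ge\tfrac12\|v\|\ge\tfrac25r_k\qquad\text{whenever }sh_k\le\tfrac3{16}.
\end{equation}
In particular $r_{k+1}\ge\frac25r_k$ for all $k$.

Now suppose that $r_{k'}<\frac25r_0$, and let $k<k'$ be the largest index with $r_{k'}<\frac25r_k$. By maximality, $r_{k'}\ge\frac25r_{k+1}\ge\frac4{25}r_k$. By \eqref{stay},
\[
\tfrac3{16}<(k'-k)h_k\le k'\,bA^2\big(\tfrac{25}3r_{k'}\big)^{2p-2}.
\]
Thus $r_{k'}\ge c_1(k')^{-1/(2p-2)}$, which proves (L).
\end{proof}

\begin{remark}
The proof also applies without equations, with $N=\R^n$. A sweep of cyclic projections satisfies \eqref{comp} and \eqref{prog} with $R=R_1$ and $\kappa=q=1$. So for every finite family of closed convex semialgebraic sets that meet in one point, the rate estimate of \cite{BLY}, taken with the sharp exponent $p_1>1$, is attained from a sector of starting points.
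\end{remark}

\section{The PSKM and APSKM methods}\label{s3}
We now apply these results to Algorithms 2 and 3 of \cite{ZBLW}. They are run without a stopping test, and all random draws are independent.

\subsection{The PSKM method}
One iteration is shown in Algorithm \ref{alg1}.
\begin{algorithm}[ht]
\caption{One iteration of the PSKM method \cite{ZBLW}}\label{alg1}
\begin{algorithmic}[1]
\State Draw a uniformly random set $\tau\subseteq\{1,\dots,m\}$ of size $\beta$
\State Take $l\in\tau$ with the largest $|f_l(x_k)|$, and compute $u$ from $x=x_k$ by \eqref{kacz}
\State Draw $i$ uniformly from $\{1,\dots,k_c\}$ and put $y=P_{C_i}u$
\State Put $x_{k+1}=y$
\end{algorithmic}
\end{algorithm}

\subsubsection{Convergence analysis of the PSKM method}
\begin{thm}\label{TP}
Under Assumption \ref{A1}, the PSKM method has exponent $p_1$ for every sample size $1\le\beta\le m$. In particular, it converges linearly in mean square from every $x_0\in B$ if and only if $K_1=\{0\}$.
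\end{thm}
\begin{proof}
By Lemma \ref{Leq} it is a single-set method, so \eqref{comp} holds with $R=R_1$.

Suppose that $R_1(x_k)=\dist(x_k,N)$. With probability at least $\beta/m$, the sample contains an index of largest residual. Since the gradients are bounded on $B$, we then have
\[
R_1(x_k)\lesssim\|f(x_k)\|_\infty\lesssim\|u-x_k\|\le\ell_k.
\]
Otherwise $R_1(x_k)=\dist(x_k,C_i)$ for some $i$. This index is drawn with probability $1/k_c$, and then $R_1(x_k)\le\|y-x_k\|\le\ell_k$. So \eqref{prog} holds, and Theorem \ref{Tmain} and Lemma \ref{Lexp} finish the proof.
\end{proof}

\subsection{The APSKM method}
The APSKM method has a switching threshold $\delta$ and is shown in Algorithm \ref{alg2}. We allow $\delta=0$, in which case the extrapolation is skipped only when $z=y$.
\begin{algorithm}[ht]
\caption{One iteration of the APSKM method \cite{ZBLW}}\label{alg2}
\begin{algorithmic}[1]
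\State Compute $u$, $i$ and $y$ as in lines 1--3 of Algorithm \ref{alg1}
\State Draw $j$ uniformly from $\{1,\dots,k_c\}$ and put $z=P_{C_j}y$
\If{$z=y$ or $\|z-y\|_\infty<\delta$}
\State Put $x_{k+1}=z$
\Else
\State Put $w=P_{C_i}z$ and $\lambda=\|y-z\|^2/\langle y-w,y-z\rangle$
\State Put $x_{k+1}=y+\lambda(w-y)$
\EndIf
\end{algorithmic}
\end{algorithm}

\subsubsection{Convergence analysis of the APSKM method}
We need a quantitative form of \cite[Lemma 8]{ZBLW}. It is essentially known \cite{GPR,QE}, and a proof is given in Appendix \ref{appA}.

\begin{lem}\label{Lcut}
Let $y\in C_i\cap B$ and $z=P_{C_j}y\ne y$, and define $w$ and $\lambda$ as in Algorithm \ref{alg2}. Then $w\ne y$, and $\lambda$ is well defined and at least $1$. The move from $y$ to $y'=y+\lambda(w-y)$ is a $1$-step for $C_i\cap C_j$. Moreover,
\begin{equation}\label{orth}
\langle y-z,y'-z\rangle=0,\qquad\|y-z\|^2+\|y'-z\|^2=\|y'-y\|^2.
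\end{equation}
\end{lem}

\begin{thm}\label{TA1}
Let Assumption \ref{A1} hold. For every $\beta$ and every $\delta\ge0$, the APSKM method is pairwise and satisfies the upper bound of Definition \ref{Dexp} with $p=p_1$. It has exponent exactly $p_1$ in each of the following cases:
\begin{itemize}
\item[(i)] $\delta>0$;
\item[(ii)] any two constraints either have intersecting relative interiors or are both polyhedra.
\end{itemize}
\end{thm}
\begin{proof}
The method is pairwise by Lemmas \ref{Leq} and \ref{Lcut}. Each iteration begins with a PSKM iteration, so \eqref{prog} holds with $R=R_1$. Step 1 of the proof of Theorem \ref{Tmain} uses \eqref{comp} only at $v=0$, so it gives the upper bound.

In case (i), replace $B$ by a concentric ball of radius less than $\min\{\rho,\delta\}$. There $\|z-y\|_\infty\le\dist(y,C_j)\le\|y\|<\delta$, so the method is a single-set method. Theorem \ref{Tmain} gives the lower bound.

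Two closed convex sets with intersecting relative interiors satisfy
\begin{equation}\label{reg}
\dist(x,C_i\cap C_j)\lesssim\max\{\dist(x,C_i),\dist(x,C_j)\}
\end{equation}
on bounded sets \cite{BBL}, and so do two intersecting polyhedra \cite{Hof}. In case (ii) we therefore have $R_2\lesssim R_1$ on $B$. So \eqref{comp} holds with $R=R_1$, and Theorem \ref{Tmain} applies.
\end{proof}

A gain in order therefore requires $\delta=0$ and two constraints that only touch. We determine the gain when the contact between any two constraints is at most quadratic.

\begin{assumption}\label{A2}
The constraints have the following two properties.
\begin{itemize}
\item[(i)] Each $C_i$ is an affine subspace or has the form $\{\varphi_i\le0\}$. Here $\varphi_i:\R^n\to\R$ is convex and differentiable, takes a negative value, and has a Lipschitz gradient on $B$.
\item[(ii)] For all $i,j$ and $x\in B$, we have $\dist(x,C_i\cap C_j)^2\lesssim\max\{\dist(x,C_i),\dist(x,C_j)\}$.
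\end{itemize}
\end{assumption}

For a set $\{\varphi_i\le0\}$ as in (i), Slater's condition holds. Hence the nonzero outer normals at a boundary point $z$ are the positive multiples of $\nabla\varphi_i(z)$. Moreover,
\begin{equation}\label{slater}
\varphi_i(x)_+\lesssim\dist(x,C_i)\lesssim\varphi_i(x)_+,\qquad x\in B.
\end{equation}
The first inequality is Lipschitz continuity. For the second, let $\varphi_i(\bar x)<0<\varphi_i(x)$. By convexity, $x+t(\bar x-x)\in C_i$ for $t=\varphi_i(x)/(\varphi_i(x)-\varphi_i(\bar x))$.

\begin{lem}\label{Lquad}
Assumption \ref{A2} holds if each $C_i$ is an affine subspace or is defined by one convex quadratic, possibly linear, inequality.
\end{lem}
The proof is in Appendix \ref{appB}. The next lemma shows that, in at least one of the two orders, the extrapolation moves as far as the exact projection onto $C_i\cap C_j$, up to a constant factor.

\begin{lem}\label{Lgood}
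Let Assumptions \ref{A1} and \ref{A2} hold, and let $\delta=0$. Let $D$ be the intersection of two constraints, and let $u\in B\setminus D$. The two indices can be ordered as $(i,j)$ so that Algorithm \ref{alg2} gives $\dist(y,D)\lesssim\|x_{k+1}-y\|$.
\end{lem}
\begin{proof}
If one of the two sets is affine, let $C_i$ be an affine one. Otherwise choose the order so that $u\notin C_i$. If $z=y$, then $y\in D$ and there is nothing to prove. Let $z\ne y$, and put $y'=x_{k+1}$ and $s=\|y'-y\|$. All of $y,z,w,y'$ lie in $B$.

If both sets are affine, then \eqref{reg} and \eqref{orth} give $\dist(y,D)\lesssim\|y-z\|\le s$.

In the remaining cases $C_j=\{\varphi_j\le0\}$. Then $\varphi_j(z)=0$, and \eqref{orth} gives $\langle\nabla\varphi_j(z),y'-z\rangle=0$ and $\|y'-z\|\le s$. Since the gradient is Lipschitz, $\varphi_j(y')\lesssim s^2$. By \eqref{slater}, $\dist(y',C_j)\lesssim s^2$.

We claim that also $\dist(y',C_i)\lesssim s^2$. If $C_i$ is affine, then $y'\in C_i$. If $w=z$, then $\lambda=1$ and again $y'\in C_i$. Otherwise both $y$ and $w$ are projections of points outside $C_i$, so $\varphi_i(y)=\varphi_i(w)=0$. By Rolle's theorem, some point $\hat y$ between them satisfies $\langle\nabla\varphi_i(\hat y),w-y\rangle=0$. We have $\varphi_i(\hat y)\le0$, and $y'-\hat y$ is parallel to $w-y$ and has length at most $s$. Hence $\varphi_i(y')\lesssim s^2$, and the claim follows from \eqref{slater}.

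Assumption \ref{A2}(ii) now gives $\dist(y',D)\lesssim s$. Therefore $\dist(y,D)\le s+\dist(y',D)\lesssim s$.
\end{proof}

\begin{thm}\label{TA2}
Let Assumptions \ref{A1} and \ref{A2} hold. For every sample size $\beta$, the APSKM method with $\delta=0$ has exponent $p_2$, and
\[
p_1/2\le p_2\le p_1.
\]
In particular, it converges linearly in mean square from every $x_0\in B$ if and only if $K_2=\{0\}$.
\end{thm}
\begin{proof}
The method is pairwise, so \eqref{comp} holds with $R=R_2$. We check \eqref{prog}. If $R_2(x_k)=\dist(x_k,N)$, we argue as for Theorem \ref{TP}. Otherwise $R_2(x_k)=\dist(x_k,D)$ for an intersection $D$ of two constraints. Condition on the sample $\tau$, which determines $u$. If $u\in D$, then $R_2(x_k)\le\ell_k$. If $u\notin D$, the ordered pair of Lemma \ref{Lgood} is drawn with probability $k_c^{-2}$, and then
\[
R_2(x_k)\le\|x_k-y\|+\dist(y,D)\lesssim\ell_k.
\]
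Theorem \ref{Tmain} gives the exponent, and Lemma \ref{Lexp} gives the last statement. Finally, Assumption \ref{A2}(ii) yields $R_2^2\lesssim R_1$ on $B$, so $2p_2\ge p_1$ by \eqref{exp}.
\end{proof}

\begin{remark}
(1) When $p_2>1$, Theorems \ref{Tbar} and \ref{TA2} match on each problem that satisfies Assumptions \ref{A1} and \ref{A2}. The worst-case order then cannot be improved by a greedy choice of pairs, or by exact projections onto $C_i\cap C_j$.

(2) The rank condition of \cite{ZBLW} implies $N=\{0\}$. Theorems \ref{TP} and \ref{TA2} show, under their assumptions, exactly how far it can be weakened without losing linear convergence.
\end{remark}

For the most common constraints the answer is explicit. By an ellipsoid we mean a bounded one with nonempty interior.

\begin{coroll}\label{Cor}
Let Assumption \ref{A1} hold, and let each $C_i$ be an ellipsoid, a half-space or an affine subspace. If $K_1=\{0\}$, both methods converge linearly. Suppose that $K_1\ne\{0\}$.
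\begin{itemize}
\item[(i)] The PSKM method has exponent $2$, which corresponds to mean squared error of order $1/k$.
\item[(ii)] The APSKM method with $\delta=0$ converges linearly if two of the constraints meet only in $x^*$. Otherwise it also has exponent $2$.
\end{itemize}
\end{coroll}
\begin{proof}
The case $K_1=\{0\}$ follows from Theorems \ref{TP} and \ref{TA1}. Let $K_1\ne\{0\}$. Call an ellipsoid active if $0$ lies on its boundary. We then write $\varphi_i(x)=\langle a_i,x\rangle+x^TQ_ix$ with $Q_i$ positive definite, so that $T(C_i)=\{v:\langle a_i,v\rangle\le0\}$. Near $0$, each of the other constraints coincides with its tangent cone. For a unit vector $v\in K_1$ and small $t>0$ we thus have $R_1(tv)\lesssim t^2$. Hence $p_1\ge2$.

Some active ellipsoid satisfies $\langle a_i,v\rangle=0$ for all $v\in K_1$. Otherwise, by adding vectors of $K_1$, we would find a nonzero $v\in K_1$ with $\langle a_i,v\rangle<0$ for all active ellipsoids. Then $tv$ would be a second solution for small $t>0$. Fix such an index $i$. For $x\in B$, let $v=P_{K_1}x$. All the tangent cones are polyhedral, so Hoffman's bound \cite{Hof} gives $\|x-v\|\lesssim R_1(x)$. Also
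\[
\|v\|^2\lesssim\varphi_i(v)\lesssim\dist(v,C_i)\le\dist(x,C_i)+\|x-v\|\lesssim R_1(x).
\]
So $\|x\|^2\lesssim R_1(x)$ and $p_1=2$. This proves (i).

If two constraints meet only in $0$, then $R_2(x)=\|x\|$, and Theorem \ref{TA2} applies by Lemma \ref{Lquad}. Suppose that no two do. If the relative interiors of an ellipsoid and another constraint were disjoint, a hyperplane through $0$ would separate the two sets. It would meet the ellipsoid only in $0$, a contradiction. So Theorem \ref{TA1}(ii) applies.
\end{proof}

\section{Examples}\label{s4}
The following problems show that both bounds on $p_2$ in Theorem \ref{TA2} are attained. The coordinates are denoted by $\xi_0,\xi_1,\dots$, and the equation is
\[
f(x)=\exp(\xi_0)-1=0.
\]
By the mean value theorem, \eqref{tcc} holds for $\rho=1/5$ with $\eta=\exp(2/5)-1<\frac12$. Here $N=\{\xi_0=0\}$.

\medskip\noindent\textbf{Problem 1.} In $\R^4$, let $C_i$ be the unit ball centered at
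\[
o_i=\big(0,\cos(2\pi i/k_c),\sin(2\pi i/k_c),0\big),\qquad i=1,\dots,k_c,
\]
where $k_c$ is $2$ or $3$. Adding the inequalities $\|x\|^2\le2\langle o_i,x\rangle$ shows that $0$ is the only solution. The cone $K_1$ contains the $\xi_3$-axis. For $k_c=2$ the balls meet only in $0$, while for $k_c=3$ any two of them overlap. Corollary \ref{Cor} gives the first two rows of Table \ref{tab}.

\medskip\noindent\textbf{Problem 2.} In $\R^{s+1}$ with $s\ge2$, take
\[
C_i=\{\xi_i^2\le\xi_{i-1}\},\qquad i=1,\dots,s.
\]
Such chains are standard examples for error bounds; compare \cite{WP,BLY}. Let $x\in B$ and $\varepsilon=R_1(x)$. Then $|\xi_0|\le\varepsilon$ and $\xi_i^2\lesssim|\xi_{i-1}|+\varepsilon$. By induction $|\xi_i|\lesssim\varepsilon^{2^{-i}}$, so $p_1\le2^s$. The curve $\xi_i=t^{2^{s-i}}$, $0\le i\le s$, lies in every $C_i$. Along it $R_1=R_2=t^{2^s}$, and the norm has order $t$. Hence $p_1=p_2=2^s$.

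Now add the redundant constraint $C_0=\{\xi_0=0\}$. This leaves $R_1$ unchanged. However, $C_0\cap C_1=\{\xi_0=\xi_1=0\}$, so $|\xi_1|\le R_2(x)$. The same induction gives $p_2\le2^{s-1}$. Equality holds by Theorem \ref{TA2}.

\begin{table}[ht]
\centering
\caption{Proved orders of the mean squared error, in the sense of Definition \ref{Dexp}}\label{tab}
\begin{tabular}{lcccc}
\toprule
Constraints & $p_1$ & $p_2$ & PSKM & APSKM ($\delta=0$)\\
\midrule
Two balls & $2$ & $1$ & $k^{-1}$ & linear\\
Three balls & $2$ & $2$ & $k^{-1}$ & $k^{-1}$\\
Chain & $2^s$ & $2^s$ & $k^{-1/(2^s-1)}$ & $k^{-1/(2^s-1)}$\\
Chain with $C_0$ & $2^s$ & $2^{s-1}$ & $k^{-1/(2^s-1)}$ & $k^{-1/(2^{s-1}-1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{s5}
We have considered equations under the tangential cone condition, with semialgebraic convex constraints and a unique solution. The PSKM method has exponent $p_1$ for every sample size, and so does the APSKM method with any positive threshold. With threshold zero and convex quadratic constraints, the APSKM method has exponent $p_2\in[p_1/2,p_1]$. No pairwise method has a smaller exponent.

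For $\delta=0$ and constraints covered by neither Theorem \ref{TA1}(ii) nor Assumption \ref{A2}, we have shown only that the worst-case order lies between those given by $p_2$ and $p_1$. The lower bounds do not cover methods, such as momentum methods, whose steps need not be strongly Fej\'er.

\appendix
\section*{Appendix}
\section{Proof of Lemma \ref{Lcut}}\label{appA}
\begin{proof}
Put $g=y-z$, $g'=z-w$ and $d=g+g'=y-w$. Since $y\in C_i$ and $w=P_{C_i}z$, the number $\zeta=-\langle g',d\rangle$ is nonnegative. Also $\langle g,d\rangle=\|d\|^2+\zeta$.

For $v\in C_i\cap C_j$, the projection inequalities give $\langle g,z-v\rangle\ge0$ and $\langle g',w-v\rangle\ge0$. Therefore
\begin{equation}\label{cut}
\langle d,y-v\rangle\ge\langle g,y-z\rangle+\langle g',y-w\rangle=\|g\|^2-\zeta.
\end{equation}
If $d=0$, then $\zeta=0$, and \eqref{cut} contradicts $g\ne0$. So
\[
0<\|d\|^2\le\langle g,d\rangle\le\|g\|\,\|d\|.
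\]
It follows that $\|d\|\le\|g\|$ and $\lambda=\|g\|^2/\langle g,d\rangle\ge1$. By \eqref{cut},
\[
\lambda\|d\|^2=\|g\|^2-\lambda\zeta\le\langle d,y-v\rangle.
\]
Since $y'=y-\lambda d$, we obtain
\[
\|y'-v\|^2=\|y-v\|^2-2\lambda\langle d,y-v\rangle+\lambda^2\|d\|^2\le\|y-v\|^2-\|y'-y\|^2.
\]
Finally $\langle g,y'-z\rangle=\|g\|^2-\lambda\langle g,d\rangle=0$, which gives \eqref{orth}.
\end{proof}

\section{Proof of Lemma \ref{Lquad}}\label{appB}
\begin{proof}
If a convex quadratic $\varphi_i$ takes no negative value, then $C_i$ is its set of minimizers, which is an affine subspace. This proves part (i) of Assumption \ref{A2}.

For part (ii), let $x\in B$ and $\varepsilon=\max\{\dist(x,C_i),\dist(x,C_j)\}\le\rho$. If the relative interiors of $C_i$ and $C_j$ meet, then \eqref{reg} suffices. Otherwise the sets are separated by a hyperplane, which must contain $0$. So there is a unit vector $a$ with $\langle a,\cdot\rangle\le0$ on $C_i$ and $\langle a,\cdot\rangle\ge0$ on $C_j$. In particular $|\langle a,x\rangle|\le\varepsilon$.

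We construct a linear subspace $V_i\subseteq C_i$, independent of $x$, with $\dist(x,V_i)^2\lesssim\varepsilon$. If $C_i$ is affine, take $V_i=C_i$. Otherwise $0$ is a boundary point of $C_i$ with outer normal $a$. After scaling, $\varphi_i(x)=\langle a,x\rangle+x^TQx$ with $Q$ positive semidefinite. By \eqref{slater},
\[
x^TQx=\varphi_i(x)-\langle a,x\rangle\lesssim\varepsilon.
\]
Take $V_i=a^\perp\cap\ker Q\subseteq C_i$. Then $\dist(x,V_i)^2\lesssim\langle a,x\rangle^2+x^TQx\lesssim\varepsilon$.

The same construction with $-a$ gives $V_j\subseteq C_j$. Applying \eqref{reg} to the two subspaces, we obtain
\[
\dist(x,C_i\cap C_j)^2\le\dist(x,V_i\cap V_j)^2\lesssim\varepsilon.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABBIS} R. Arefidamghani, R. Behling, Y. Bello-Cruz, A. N. Iusem, L.-R. Santos, The circumcentered-reflection method achieves better rates than alternating projections, arXiv:2007.14466.
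\bibitem{BBL} H. H. Bauschke, J. M. Borwein, W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, Math. Program. 86 (1999), 135--160.
\bibitem{BBIS} R. Behling, Y. Bello-Cruz, A. N. Iusem, L.-R. Santos, On the centralization of the circumcentered-reflection method, arXiv:2111.07022.
\bibitem{BC} Y. Bello-Cruz, Q-quadratic convergence of the centralized circumcentered-reflection method under a relative interior condition, arXiv:2604.11450.
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{BLY} J. M. Borwein, G. Li, L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, SIAM J. Optim. 24 (2014), 498--527.
\bibitem{DHN} J. A. De Loera, J. Haddock, D. Needell, A sampling Kaczmarz-Motzkin algorithm for linear feasibility, arXiv:1605.01418.
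\bibitem{DM} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497--540.
\bibitem{GPR} L. G. Gubin, B. T. Polyak, E. V. Raik, The method of projections for finding the common point of convex sets, USSR Comput. Math. Math. Phys. 7(6) (1967), 1--24.
\bibitem{HM} J. Haddock, A. Ma, Greed works: an improved analysis of sampling Kaczmarz-Motzkin, arXiv:1912.03544.
\bibitem{He} C. He, W. Gao, B. Jiang, M. Udell, S. Zhang, New results on the Polyak stepsize: tight convergence analysis and universal function classes, arXiv:2512.06231.
\bibitem{HLS} N. Hermer, D. R. Luke, A. Sturm, Random function iterations for consistent stochastic feasibility, Numer. Funct. Anal. Optim. 40 (2019), 386--420.
\bibitem{Hof} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.
\bibitem{LL} T. Liu, B. F. Louren\c{c}o, Concrete convergence rates for common fixed point problems under Karamata regularity, arXiv:2407.13234.
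\bibitem{OSW} H. Ochiai, Y. Sekiguchi, H. Waki, Exact convergence rates of alternating projections for nontransversal intersections, Jpn. J. Ind. Appl. Math. 41 (2024), 57--83.
\bibitem{QE} T. Qin, S. R. Etesami, A randomized algorithm for generalized accelerated projection method, IEEE Control Syst. Lett. 5 (2021), 85--90.
\bibitem{WLBG} Q. Wang, W. Li, W. Bao, X. Gao, Nonlinear Kaczmarz algorithms and their convergence, J. Comput. Appl. Math. 399 (2022), 113720.
\bibitem{WP} T. Wang, J.-S. Pang, Global error bounds for convex quadratic inequality systems, Optimization 31 (1994), 1--12.
\bibitem{ZBLW} F. Zhang, W. Bao, W. Li, Q. Wang, On sampling Kaczmarz-Motzkin methods for solving large-scale nonlinear systems, arXiv:2209.04195.
\bibitem{ZLT} Y. Zhang, H. Li, L. Tang, Greedy randomized sampling nonlinear Kaczmarz methods, arXiv:2209.06082.
\end{thebibliography}
\end{document}
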